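\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\VAR}{\mathrm{VaR}}

\begin{document}

\title[Expected shortfall estimation by comparison]{Optimal estimation of the expected shortfall by comparison with the uniform distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Bartl and Eckstein that the expected shortfall of a heavy-tailed loss can be estimated from finitely many i.i.d.\ data with the accuracy and confidence suggested by the central limit theorem.
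The plug-in estimator is a sample mean minus a nonnegative error term.
We observe that, outside an event of small probability, this term is at most the Lipschitz constant of the quantile function times the error term of a uniform sample, whose expectation can be computed in one line.
The only probabilistic inequalities needed are those of Markov and Chebyshev.
The proof also covers adversarially modified data and gives better constants.
\end{abstract}

\maketitle

\section{Introduction}

The risk of a financial position is commonly reported as its expected shortfall, the average of its worst losses.
Let $X$ be a loss with distribution function $F$ and value at risk $\VAR_u(X):=F^{-1}(u):=\inf\{t: F(t)\geq u\}$.
Its expected shortfall at the level $\alpha\in(0,\frac12)$ is
\[ \ES_\alpha(X):=\frac1\alpha\int_{1-\alpha}^1 F^{-1}(u)\,du. \]
We are interested in estimating this number from independent copies $X_1,\dots,X_N$ of $X$ when $F$ is unknown.
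Bartl and Eckstein \cite{BE} constructed an estimator whose finite sample performance is optimal up to absolute constants.
The purpose of this article is to prove their performance guarantee by a simpler argument.

\subsection{The plug-in estimator}

Replacing $F$ by the empirical distribution function $\widehat F_N$ of the data gives the \emph{plug-in estimator}
\[ \widehat T_N:=\frac1\alpha\int_{1-\alpha}^1 \widehat F_N^{-1}(u)\,du. \]
If $F^{-1}$ is continuous at $1-\alpha$ and
\begin{equation}\label{eq:sigma}
\sigma^2:=\frac1{\alpha^2}\int_{F^{-1}(1-\alpha)}^\infty\int_{F^{-1}(1-\alpha)}^\infty \big(F(\min\{s,t\})-F(s)F(t)\big)\,ds\,dt
\end{equation}
is finite, then $\sqrt N(\widehat T_N-\ES_\alpha(X))$ is asymptotically normal with variance $\sigma^2$, see \cite{BJPZ}.
For finite samples, the continuity has to be quantified.
We assume that
\begin{equation}\label{eq:lip}
\left|F^{-1}(u)-F^{-1}(1-\alpha)\right|\leq L\,|u-(1-\alpha)|
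\quad\text{for all } u\in J:=\left[1-2\alpha,\,1-\tfrac12\alpha\right].
\end{equation}
This holds in particular if $F^{-1}$ is $L$-Lipschitz on $J$, which is the assumption in \cite{BE}.
The core of our proof is the following Chebyshev-type inequality.

\begin{proposition}\label{prop:plugin}
Assume \eqref{eq:lip} and $0<\sigma+L<\infty$.
Then, for every sample size $m\geq1$ and every $\varepsilon>0$,
\[ \P\left(\left|\widehat T_m-\ES_\alpha(X)\right|\geq\varepsilon\sigma+2L\varepsilon^2\right)
\leq\frac{3}{2m\varepsilon^2}+\frac{4}{\alpha m}. \]
\end{proposition}

\subsection{The estimator of Bartl and Eckstein}

In general the plug-in estimator does not attain exponential confidence, see \cite[Proposition 3.3]{BE}.
The remedy found in \cite{BE} is to truncate it at levels computed from blocks of the data.

\begin{definition}[{\cite[Definition 1.3]{BE}}]\label{def:S}
Fix $\varepsilon>0$ and $0.35\leq\beta_1\leq\beta_2\leq0.65$, and put $m:=\lceil 11/\varepsilon^2\rceil$ and $n:=\lfloor N/m\rfloor$.
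For $j=1,\dots,n$, let $\widehat T_{I_j}$ be the plug-in estimator of the data indexed by $I_j:=\{(j-1)m+1,\dots,jm\}$.
Arrange these $n$ numbers as $\widehat T_{(1)}\leq\dots\leq\widehat T_{(n)}$, and let $\widehat Q\colon[0,1]\to\R$ interpolate linearly between the values $\widehat Q(\frac{j-1}{n-1})=\widehat T_{(j)}$.
The estimator is
\[ \widehat S_N:=\min\left\{\max\left\{\widehat T_N,\widehat Q(\beta_1)\right\},\widehat Q(\beta_2)\right\}. \]
\end{definition}

The following is the main theorem of \cite{BE} (Theorem 1.4 there), with explicit constants.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:lip} and $0<\sigma+L<\infty$.
If $0<\varepsilon\leq\frac16\sqrt\alpha$ and $N\geq140\,\varepsilon^{-2}$, then
\[ \P\left(\left|\widehat S_N-\ES_\alpha(X)\right|\geq\varepsilon\sigma+2L\varepsilon^2\right)
\leq\exp\left(-\frac{N\varepsilon^2}{180}\right). \]
\end{theorem}

\begin{remark}
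In \cite[Remark 1.5]{BE} the constants $\frac16$ and $140$ are the same, while $10$ and $700$ stand in place of $2$ and $180$.
If $\sigma=L=0$, the event in Theorem \ref{thm:main} is certain, so in that case the statement, here as in \cite{BE}, must be read with ``$>$'' in place of ``$\geq$''.
That version follows by applying the theorem with $L>0$ and letting $L\downarrow0$.
\end{remark}

\begin{remark}\label{rem:idea}
The idea of the proof is as follows.
The plug-in estimator uses the observations above the \emph{empirical} quantile.
Using instead the excesses over the \emph{true} quantile would give an unbiased sample mean.
The difference is a weighted sum, over the observations on which the two selections disagree, of their distances to the true quantile.
If $X_i=F^{-1}(U_i)$ with uniform $U_i$, then the weights depend on the $U_i$ alone, and \eqref{eq:lip} says that $F^{-1}$ stretches the distances by a factor of at most $L$.
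So the uniform distribution is the worst case.
There the difference is a nonnegative random variable with an explicit mean, and Markov's inequality applies.
\end{remark}

\subsection{Adversarial robustness}

The same proof gives \cite[Theorem 1.8]{BE}, which is obtained there with $10$ and $2800$ in place of $2$ and $1700$.

\begin{theorem}\label{thm:adv}
In the setting of Theorem \ref{thm:main}, suppose that an adversary who knows the sample replaces at most $N\varepsilon^2/140$ data points before $\widehat S_N$ is computed.
Then
\[ \P\left(\left|\widehat S_N-\ES_\alpha(X)\right|\geq\varepsilon\sigma+2L\varepsilon^2\right)
\leq\exp\left(-\frac{N\varepsilon^2}{1700}\right). \]
\end{theorem}

\subsection{Related literature}

The only earlier proof of these theorems known to us is the one in \cite[Section 2]{BE}.
We keep two of its steps: the reduction to a single block, which is the median-of-means argument of \cite{AMS,JVV,NY}, and Chebyshev's inequality for the linear term.
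Most of the work in \cite{BE} goes into obtaining and bounding the error term.
There $X$ is smoothed by Gaussian noise, the expected shortfall is rewritten as a distortion risk measure, and the distortion function is expanded to first order.
The remainder is then estimated in three steps, by means of Bernstein's inequality on a window of width proportional to $\varepsilon\sqrt\alpha$.
All of this is replaced here by the identity \eqref{eq:R} and Lemma \ref{lem:error}.
Atoms of $X$ and non-integer values of $\alpha m$ need no separate treatment.

The decomposition into a sample mean and a nonnegative error term is classical.
The sign is a consequence of the minimization formula of Rockafellar and Uryasev \cite{RU}, and the error term is, up to scaling, a value of the Vervaat process (see \cite{Vervaat} for uniform samples and \cite{GWZ} in general).
Wei and Zitikis \cite[Corollary 3.1]{WZ} bound it by the error of the empirical quantile times that of the empirical distribution function.
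To reach the order $L/m$ from such a product, one needs a rate of convergence for each factor.
Our argument only needs to know that the empirical quantile of the uniform sample lies in the fixed interval $J$.
Beare and Kaji \cite[Proposition 2.6 and Lemma 3.4]{BK} control the error term through its sign and its expectation, as we do, but after integrating over all levels $\alpha$.
The bias of the plug-in estimator was expanded to first order in \cite{KRS}, and Russo and Shyamalkumar \cite{RS} bound it by identifying the worst distribution in a given class.
Lemma \ref{lem:error} is in the same spirit, except that the comparison is made sample by sample and under a local assumption.
Other estimators of median-of-means type for the expected shortfall are studied in \cite{LT,MMAR}.
No result from any of these works is used below.

\subsection{Structure of the paper}

Section \ref{sec:proofs} contains the complete proofs.
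Section \ref{sec:optimal} shows that the comparison with the uniform distribution is sharp.

\section{Proofs of Theorem \ref{thm:main} and Theorem \ref{thm:adv}}\label{sec:proofs}

Under the assumptions of the theorems, $11\leq m\varepsilon^2\leq12$, $\alpha\geq36\varepsilon^2$ and $N\varepsilon^2\geq140$.
Hence
\begin{equation}\label{eq:mn}
\alpha m\geq396
\qquad\text{and}\qquad
n\geq\frac{N\varepsilon^2}{12}-1\geq\frac{N\varepsilon^2}{14}\geq10.
\end{equation}
We begin with the standard reduction to one block.

\begin{lemma}\label{lem:blocks}
In the setting of Theorem \ref{thm:main}, let $H$ be an interval with $\P(\widehat T_m\notin H)\leq0.15$, and let $K\geq0$.
Outside an event of probability at most $2^K\exp(-N\varepsilon^2/180)$, we have $\widehat S_N\in H$ after any modification of at most $K$ data points.
\end{lemma}
\begin{proof}
Set $k:=\lfloor0.35(n-1)\rfloor+1$, so that $k\geq0.315n$ by \eqref{eq:mn}.
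For any data,
\[ \widehat T_{(k)}\leq\widehat Q(0.35)\leq\widehat S_N\leq\widehat Q(0.65)\leq\widehat T_{(n+1-k)}. \]
So if $\widehat S_N\notin H$, at least $k$ block estimators lie outside $H$.
In that case $B\geq k-K$, where $B$ counts the block estimators of the unmodified sample that lie outside $H$.
The blocks are independent, so $\E[2^B]\leq1.15^n$, and Markov's inequality gives
\[ \P(B\geq k-K)\leq 2^{K-0.315n}\,1.15^n\leq2^Ke^{-0.078n}\leq2^Ke^{-N\varepsilon^2/180}. \qedhere \]
\end{proof}

We turn to Proposition \ref{prop:plugin}, in which $m\geq1$ is arbitrary.
Write $p:=1-\alpha$.
Adding a constant to $X$ changes neither $\widehat T_m-\ES_\alpha(X)$ nor $\sigma$ nor $L$, so we assume that $F^{-1}(p)=0$.
We may also take $X_i=F^{-1}(U_i)$, where $U_1,\dots,U_m$ are independent and uniform on $(0,1)$.
Let $U_{(1)}\leq\dots\leq U_{(m)}$ be their order statistics and let
\[ V(u):=U_{(\lceil mu\rceil)},\qquad u\in(0,1], \]
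be their empirical quantile function.
As $F^{-1}$ is nondecreasing, $\widehat F_m^{-1}(u)=F^{-1}(V(u))$.

For $g\colon(0,1)\to\R$, set
\begin{equation}\label{eq:R}
\begin{split}
R(g)&:=\frac1{\alpha m}\sum_{i=1}^m g(U_i)\one_{\{U_i>p\}}-\frac1\alpha\int_p^1g(V(u))\,du\\
&\phantom{:}=\frac1\alpha\int_0^1\left(\one_{\{V(u)>p\}}-\one_{\{u>p\}}\right)g(V(u))\,du.
\end{split}
\end{equation}
The two expressions agree because $V=U_{(i)}$ on $(\frac{i-1}m,\frac im]$.
Since $F^{-1}(U_i)\one_{\{U_i>p\}}$ is the positive part $X_i^+$ of $X_i$, the first expression splits the plug-in estimator into a \emph{linear term} and an \emph{error term}:
\begin{equation}\label{eq:split}
\widehat T_m=M-R(F^{-1}),\qquad\text{where } M:=\frac1{\alpha m}\sum_{i=1}^mX_i^+.
\end{equation}

\begin{lemma}\label{lem:linear}
The linear term satisfies $\E[M]=\ES_\alpha(X)$ and $\Var[M]=\sigma^2/m$.
\end{lemma}
\begin{proof}
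The first claim holds because $\E[X^+]=\int_p^1F^{-1}(u)\,du$.
For the second, write $X^+=\int_0^\infty\one_{\{X>t\}}\,dt$.
For $0\leq s\leq t$, the integrand in \eqref{eq:sigma} equals
\[ \Cov\left[\one_{\{X>s\}},\one_{\{X>t\}}\right]=F(s)(1-F(t))\geq p\,\P(X>s,\,X>t). \]
Integrating over $[0,\infty)^2$ and using symmetry shows first that $p\,\E[(X^+)^2]\leq\alpha^2\sigma^2<\infty$, and then, by Fubini's theorem, that $\Var[X^+]=\alpha^2\sigma^2$.
\end{proof}

Let $\ell(v):=v-p$.
Then $D:=R(\ell)$ is the error term of the uniform distribution.

\begin{lemma}\label{lem:error}
The following hold.
\begin{enumerate}
\item[(i)] $D\geq0$, and if $V(p)\in J$, then $0\leq R(F^{-1})\leq LD$.
\item[(ii)] $\E[D]\leq\frac1{m+1}$.
\item[(iii)] $\P(V(p)\notin J)\leq\frac4{\alpha m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $A$ be the set of $u$ at which the two indicators in the second line of \eqref{eq:R} differ.
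For $u\in A$, either $u\leq p<V(u)$ or $V(u)\leq p<u$.
As $V$ is nondecreasing, in both cases $V(u)$ lies between $p$ and $V(p)$.
If $g$ is nondecreasing and $g(p)=0$, then $g(V(u))\geq0$ in the first case and $g(V(u))\leq0$ in the second, so
\[ R(g)=\frac1\alpha\int_A|g(V(u))|\,du. \]
Apply this to $g=\ell$ and $g=F^{-1}$.
If $V(p)\in J$, then $V(A)\subset J$, and $|F^{-1}|\leq L|\ell|$ on $J$ by \eqref{eq:lip}.

(ii) We have $\E[U_{(i)}]=\frac i{m+1}$, this being the probability that a further independent uniform variable is among the $i$ smallest of all $m+1$.
By the first line of \eqref{eq:R},
\begin{equation}\label{eq:mean}
\E[D]=\frac1\alpha\int_p^1\big(u-\E[V(u)]\big)\,du
=\frac1\alpha\int_p^1\left(u-\frac{\lceil mu\rceil}{m+1}\right)du\leq\frac1{m+1}.
\end{equation}

(iii) Let $G$ be the empirical distribution function of $U_1,\dots,U_m$, so that $V(p)\leq v$ if and only if $G(v)\geq p$.
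If $V(p)\notin J$, then $G(1-2\alpha)\geq1-\alpha$ or $G(1-\frac12\alpha)<1-\alpha$.
Since $G(v)$ has mean $v$ and variance at most $(1-v)/m$, Chebyshev's inequality gives
\[ \P(V(p)\notin J)\leq\frac{2\alpha}{m\alpha^2}+\frac{\alpha/2}{m(\alpha/2)^2}=\frac4{\alpha m}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plugin}]
By Lemma \ref{lem:linear}, $M-\ES_\alpha(X)=\sigma Z$ almost surely, where $\E[Z^2]\leq1/m$ (take $Z=0$ if $\sigma=0$).
If $|Z|<\varepsilon$, $D<2\varepsilon^2$ and $V(p)\in J$, then by \eqref{eq:split} and Lemma \ref{lem:error}(i),
\[ \left|\widehat T_m-\ES_\alpha(X)\right|\leq\sigma|Z|+LD<\varepsilon\sigma+2L\varepsilon^2. \]
By Markov's inequality for $Z^2$ and $D$, and by Lemma \ref{lem:error}(ii) and (iii), the three conditions fail with probabilities at most $\frac1{m\varepsilon^2}$, $\frac1{2m\varepsilon^2}$ and $\frac4{\alpha m}$, respectively.
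\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:adv}]
Let $H$ be the open interval with centre $\ES_\alpha(X)$ and radius $\varepsilon\sigma+2L\varepsilon^2$.
By Proposition \ref{prop:plugin} and \eqref{eq:mn},
\[ \P\left(\widehat T_m\notin H\right)\leq\frac3{22}+\frac1{99}<0.15. \]
Lemma \ref{lem:blocks} with $K=0$ now gives Theorem \ref{thm:main}.
With $K=N\varepsilon^2/140$ it gives Theorem \ref{thm:adv}, because $\frac1{180}-\frac{\log2}{140}>\frac1{1700}$.
\end{proof}

\section{On the optimality of the comparison}\label{sec:optimal}

If $X$ is uniform on an interval of length $L$, then $F^{-1}=L\ell$ after the normalization $F^{-1}(p)=0$.
Thus $R(F^{-1})=LD$ for every sample, and Lemma \ref{lem:error}(i) cannot be improved.
If moreover $\alpha m$ is an integer, then $\lceil mu\rceil-mu$ has average $\frac12$ over $[p,1]$, and \eqref{eq:split} and \eqref{eq:mean} give
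\[ \ES_\alpha(X)-\E\big[\widehat T_m\big]=L\,\E[D]=\frac{(1-\alpha)L}{2(m+1)}. \]
So Lemma \ref{lem:error}(ii) is sharp up to a factor of $4$.
Since $m\approx11/\varepsilon^2$, this also explains the second order term $L\varepsilon^2$ in Theorem \ref{thm:main}: up to a constant, it is the bias of one block estimator for a uniformly distributed loss.

\end{document}
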